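\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\begin{center}
\textbf{\LARGE Sequences of Divergence Measures and\\[3pt] Sharp Rates of Gaussian Approximation\\[6pt] for Dependent Observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Taneja's inequalities among symmetric divergences lead to measures that vanish faster than quadratically, such as the differences of classical divergences and the higher terms $K_t$ of the exponential divergence series. We show that these measures govern how far a dependent sample can be from a Gaussian experiment. Consider finitely many hypotheses and arbitrarily dependent observations with finite alphabets, whose accumulated information equals a nonrandom, nondegenerate matrix. For every such measure satisfying a monotonicity condition, we find the worst-case Le Cam distance to the corresponding Gaussian experiment, given a bound $L$ on the expected sum of conditional divergences. The formula is exact up to constants that depend only on the number of hypotheses and on spectral bounds for the matrix. For $K_1$ the distance is of order $L^{2/5}$. For $K_t$, $t\geqslant2$, it is of order $L^{1/(2t)}$, and of order $L^{2/(2t+3)}$ when the conditional third moments vanish. We also obtain the sharp rates for a scaled exponential divergence and for bounded likelihood ratios.
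\end{abstract}

\section{Introduction}

Denote by $\Gamma_n$ the set of probability vectors with $n$ positive entries. All the measures in this paper have the form
\[
D_\varphi(P\|Q)=\sum_{i=1}^n\frac{p_i+q_i}{2}\,\varphi\!\left(\frac{|p_i-q_i|}{p_i+q_i}\right),\qquad P,Q\in\Gamma_n,
\]
where $\varphi:[0,1)\to[0,\infty]$ and $\varphi(0)=0$. Every symmetric $f$-divergence can be written in this way. We call $\varphi$ the \textit{profile} of the measure. Our examples come from Taneja \cite{tan} and fall into two groups.

\step{$\bullet$ Measures of Second Order}

\smallskip\noindent
These are the triangular discrimination $\Delta$, the Jensen--Shannon divergence $I$, the Hellinger discrimination $h$, the Jeffreys divergence $J$, the arithmetic-geometric divergence $T$, the Jain--Srivastava measure $K_0$, the symmetric chi-square divergence $\Psi$ and the Kumar--Johnson measure $F$. Each profile below begins with $y^2/2$, and $b_l=4^{-l}\binom{2l}{l}$.
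\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\text{measure}&\text{profile}&\text{coefficient of }y^{2l},\ l\geqslant2\\ \hline
\Delta/4&\frac12y^2&0\\
I&\frac12[(1+y)\ln(1+y)+(1-y)\ln(1-y)]&1/(2l(2l-1))\\
h&1-\sqrt{1-y^2}&b_l/(2l-1)\\
J/8&\frac12y\operatorname{artanh}y&1/(2(2l-1))\\
T&-\frac12\ln(1-y^2)&1/(2l)\\
K_0/8&\frac12y^2(1-y^2)^{-1/2}&b_{l-1}/2\\
\Psi/16&\frac12y^2(1-y^2)^{-1}&1/2\\
F/16&\frac12y^2(1-y^2)^{-3/2}&(2l-1)b_{l-1}/2
\end{array}
\]
Since $1/(l+1)\leqslant b_l\leqslant1/2$ for $l\geqslant1$, the last column is nondecreasing from top to bottom. The same is therefore true of the measures. This is the chain of inequalities from which \cite{tan} starts.

\step{$\bullet$ Measures of Higher Order}

\smallskip\noindent
We say that a measure has \textit{order} $\nu$ if its profile is comparable to $y^\nu$ near $0$. The chain has 28 nonnegative differences. The difference $K_0/8-T$ has order six and the other 27 have order four. The measures
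\[
K_t(P\|Q)=\sum_{i=1}^n\frac{|p_i-q_i|^{2t+2}}{(p_iq_i)^{t+1/2}}
\]
of \cite{jas,tan} have order $2t+2$. They are the terms of the \textit{exponential divergence}
\[
E_\lambda(P\|Q)=\sum_{t=0}^\infty\frac{\lambda^t}{t!}K_t(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2}{\sqrt{p_iq_i}}\exp\!\left(\lambda\frac{(p_i-q_i)^2}{p_iq_i}\right),
\]
which was introduced in \cite{tan} with $\lambda=1$.

For $m\in\{3,4\}$, we call a profile \textit{$m$-admissible} if $\varphi(y)/y^{m-1}$ is nondecreasing and $\varphi(y)=o(y^2)$ as $y\to0$. The profiles of the 28 differences, of $K_1,K_2,\dots$ and of $E_\lambda-K_0$ are power series with nonnegative coefficients, and they are admissible for both values of $m$.

General methods now exist for sharp inequalities among the divergences of one pair $(P,Q)$ \cite{hav,gss}. We ask instead what a measure of higher order says about a statistical problem.

\subsection{Dependent Observations}

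Fix the number $k\geqslant2$ of hypotheses. A \textit{sequential experiment} $\cE$ consists of observations $\omega_1,\dots,\omega_N$ with finitely many values. Under hypothesis $\theta$, the conditional law of $\omega_j$ given the past is $P_{\theta,j}\in\Gamma_n$. This law and $n$ may depend on $j$ and on the past in any way. Let $\bar{\mathbb P}$ be the average of the $k$ laws of the whole sample, and $\bar\E$ its expectation. The \textit{total divergence} of $\cE$ is
\[
D_\varphi(\cE)=\bar\E\sum_{j=1}^N\sum_{\theta<\theta'}D_\varphi(P_{\theta,j}\|P_{\theta',j}).
\]
Put $M_j=k^{-1}\sum_\theta P_{\theta,j}$. We write $\E$ for expectation when the conditional laws are the $M_j$, and $\E_{j-1}$ for the corresponding expectation given $\omega_1,\dots,\omega_{j-1}$. Define
\[
\xi_j=\left(\frac{P_{\theta,j}(\omega_j)}{M_j(\omega_j)}-1\right)_{\theta\leqslant k},\qquad
C_j=\E_{j-1}\xi_j\xi_j^{\top},\qquad A_j=C_1+\dots+C_j .
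\]
Then $\E_{j-1}\xi_j=0$, $|\xi_j|\leqslant k$, and $\xi_j$ is orthogonal to $\one=(1,\dots,1)$. The matrix $A_N$ is the \textit{accumulated information}. We call $\cE$ \textit{skew-free} if $\E_{j-1}\xi_j^{\otimes3}=0$ for all $j$.

Fix $0<a<b$. Throughout, $\Sigma$ denotes a nonrandom symmetric $k\times k$ matrix with $\Sigma\one=0$ whose eigenvalues on $\one^\perp$ lie in $[a,b]$. In the \textit{Gaussian experiment} $\cG_\Sigma$, the observation under $\theta$ is normal, with identity covariance and with mean equal to column $\theta$ of $\Sigma^{1/2}$.

For $k=2$ we have $\tr A_N=\sum_j\Delta(P_{1,j}\|P_{2,j})$, and $\cG_\Sigma$ is equivalent to the pair $N(0,1)$, $N(\mu,1)$ with $\mu^2=2\tr\Sigma$. In this case $\cE$ is skew-free when every conditional pair satisfies $\sum_i(p_i-q_i)^3/(p_i+q_i)^2=0$. This holds whenever a permutation of the letters exchanges the two laws.

The deficiency of an experiment $(P_\theta)$ relative to $(Q_\theta)$ is $\inf_{\mathsf K}\max_\theta\|\mathsf KP_\theta-Q_\theta\|_1$, where $\mathsf K$ ranges over Markov kernels. The \textit{Le Cam distance} $\Lambda$ is the larger of the two deficiencies. It bounds the difference between attainable risks in every decision problem with loss in $[0,1]$, and in particular between error probabilities.

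Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $k,a,b$.

\subsection{Rates of Gaussian Approximation}

It is classical that $\cE$ approaches $\cG_\Sigma$ when $A_N\to\Sigma$ and a Lindeberg condition holds; see \cite{ley} and \cite[Chapter X]{jsh}. Our main result, Theorem \ref{sharp}, gives the worst-case order of $\Lambda(\cE,\cG_\Sigma)$ for \textit{every} admissible profile, under the constraints $A_N=\Sigma$ and $D_\varphi(\cE)\leqslant1$. The value $m=3$ corresponds to general experiments and $m=4$ to skew-free ones. For small $L$ and $\delta$ and large $\lambda$, it gives the following orders.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c}
\text{constraint}&\text{general}&\text{skew-free}\\ \hline
D(\cE)\leqslant L,\ D=K_1\text{ or a difference of order four}&L^{2/5}&L^{2/5}\\
K_t(\cE)\leqslant L,\ t\geqslant2\text{ fixed}&L^{1/(2t)}&L^{2/(2t+3)}\\
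(E_\lambda-K_0)(\cE)\leqslant1&\lambda^{-1/2}&\lambda^{-1}\ln^2\lambda\\
|\ln(P_{\theta,j}/P_{\theta',j})|\leqslant\delta\text{ always}&\delta&\delta^2\ln(1/\delta)
\end{array}
\]
If $A_N$ is only within $\kappa$ of $\Sigma$, outside an event of probability $\kappa$, the upper bounds increase by $O(\kappa)$.

The closest earlier rates come from the martingale central limit theorem. When the sum of the $\nu$-th absolute moments is $L$, the Kolmogorov distance is of order $L^{1/(\nu+1)}$, and this is sharp (Heyde and Brown \cite{heb}, Haeusler \cite{hae}). For increments bounded by $\delta$ the sharp order is $\delta\ln(1/\delta)$ (Bolthausen \cite{bol}). Recent work treats Wasserstein distances \cite{fks} and convex sets \cite{cvx}. For two hypotheses, Tran, Koskela, R\"ais\"a and Honkela \cite{tkr} use a martingale bound to approximate adaptive experiments under a conditional third moment condition. For log-likelihood ratios bounded by $\delta$, their error is $O(\delta\ln(1/\delta)+\sqrt\kappa)$.

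The Le Cam distance is smaller than these bounds suggest. At order four, for instance, the exponent $1/5$ doubles. The reason is that the value of a decision problem is a convex function of the likelihoods. Such a gain is known for independent observations. Dong, Roth and Su \cite{drs} obtained the rate $\delta^2$ for identical binary symmetric observations, and El Karoui and Jiao \cite{ekj} obtained second-order estimates for call functions.

Our upper bound uses Lindeberg's replacement method with the remaining variance as smoothing parameter, as in \cite{bol}. We add to it a bound on the derivatives of a value function by the value of one extra Gaussian observation. This makes the replacement error satisfy a self-bounding inequality. In the lower bound, large steps are taken only near a singularity of the test function, an idea taken from the examples of Bolthausen \cite{bol} and Mourrat \cite{mou}.

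Two known lemmas will be needed. Put $\|x\|=\sum_\theta|x_\theta|$, and let $\cU$ be the class of convex, positively homogeneous functions $\psi$ on $\mathbb R^k$ with $|\psi(x)-\psi(x')|\leqslant\|x-x'\|$. For an experiment with densities $p_1,\dots,p_k$, put $\psi(\cE)=\int\psi(p_1,\dots,p_k)$.

\begin{lemma}\label{lecam}
For any two experiments with $k$ hypotheses,
\[
\Lambda(\cE,\cE')\leqslant\sup_{\psi\in\cU}|\psi(\cE)-\psi(\cE')|\leqslant k\Lambda(\cE,\cE').
\]
\end{lemma}

\begin{lemma}\label{shift}
For all vectors $v,v'$ we have $\|N(v,\Id)-N(v',\Id)\|_1\leqslant|v-v'|$.
\end{lemma}

Lemma \ref{lecam} is the randomization criterion of Le Cam \cite{lec} and Torgersen \cite{tor}. Lemma \ref{shift} is a case of Pinsker's inequality.

\section{Convexity of Gaussian Value Functions}

Products, powers, exponentials and logarithms of vectors are taken coordinatewise. The symbol $|\cdot|$ denotes the Euclidean or the operator norm, and $\preceq$ is the order of symmetric matrices. For $R\succeq0$ let $Y_R=\exp(Z-\frac12\operatorname{diag}R)$, where $Z\sim N(0,R)$. Fix $\psi\in\cU$ and put
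\[
u(x,R)=\E\,\psi(xY_R),\qquad g_r(x,R)=u(x,R+6r^2\Id)-u(x,R)+r^2\|x\|.
\]
Then $u(\one,\Sigma)=\psi(\cG_\Sigma)$. Points $x,x'$ below have positive coordinates, and $\partial_vf(x)$ is the derivative of $\tau\mapsto f(xe^{\tau v})$ at $0$.

\begin{lemma}\label{basic}
Let $R,Q\succeq0$ and $\sigma\geqslant0$.

(i) We have $u(\cdot,R)\in\cU$ and $u(x,R+Q)=\E\,u(xY_Q,R)\geqslant u(x,R)$. Moreover $g_r(x,R)\lesssim r\|x\|$ for $0<r\leqslant1$.

(ii) If $R\succ0$, then $u$ is smooth, and at $\tau=0$
\[
2\frac{d}{d\tau}u(x,R+\tau vv^\top)=\frac{d^2}{d\tau^2}u(x(\one+\tau v),R)=(\partial_v^2-\partial_{v^2})u(x,R).
\]

(iii) If $|Q|\leqslant4$, then $u(x,R+Q)-u(x,R)\leqslant u(x,R+4Q)-u(x,R+Q)+O(|Q|\,\|x\|)$.

(iv) We have $0\leqslant u(\one,\Sigma+\sigma\Id)-u(\one,\Sigma)\lesssim\sigma$.
\end{lemma}

\begin{proof}
For (i), use $\E Y_Q=\one$ and Jensen's inequality. By Lemma \ref{shift}, each coordinate of $Y_{\sigma\Id}-\one$ has absolute mean at most $\sqrt\sigma$, which bounds $g_r$. Part (ii) is the heat equation in the variable $\ln x$.

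For (iii), let $Z\sim N(0,Q)$. The function $s\mapsto\E\,u(x(\one+sZ),R)$ is convex, and on $[0,2]$ it differs from $u(x,R+s^2Q)$ by $O(|Q|\,\|x\|)$. Compare its values at $0$, $1$ and $2$.

For (iv), the part of $(\Sigma+\sigma\Id)^{1/2}$ acting along $\one$ translates all $k$ means equally, so it does not change the experiment. The remaining part is within $\sigma/(2\sqrt a)$ of $\Sigma^{1/2}$. Now apply Lemma \ref{shift}.
\end{proof}

The next lemma is where convexity is used most strongly. One of the directions in it is unrestricted.

\begin{lemma}\label{deriv}
Let $0<r\leqslant1$, let $\Pi$ be an orthogonal projection, and suppose that
\[
R-r^2\Pi\succ0,\qquad R\preceq R'\preceq R+r^2\Id,\qquad|\ln x'-\ln x|\leqslant r.
\]
If $2\leqslant l\leqslant4$ and $v_1,\dots,v_l$ are unit vectors with $v_2,\dots,v_l$ in the range of $\Pi$, then
\[
|\partial_{v_1}\cdots\partial_{v_l}u(x',R)|\lesssim r^{-l}g_r(x,R').
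\]
\end{lemma}

\begin{proof}
Put $R_0=R-r^2\Pi$. Let $\ell$ be the linear function supporting $u(\cdot,R_0)$ at $x$; its coefficients lie in $[-1,1]$. The function $f=u(\cdot,R_0)-\ell$ is convex and nonnegative. Set
\[
G=\E f(xY_{5r^2\Id})=u(x,R_0+5r^2\Id)-u(x,R_0).
\]
We have $0\preceq R'-R_0\preceq2r^2\Id$. Lemma \ref{basic}(iii) with $Q=R'-R_0$ gives $u(x,R')-u(x,R_0)\lesssim g_r(x,R')$. By monotonicity, $G\lesssim g_r(x,R')$.

The density of $N(\mu_1,\Id)$ is at most $5^{k/2}e^{|\mu_1-\mu_2|^2/8}$ times that of $N(\mu_2,5\Id)$. Hence, by Jensen's inequality, for every $z\in\mathbb R^k$,
\[
f(xe^{rz})\leqslant\E f(xe^{rz}Y_{r^2\Id})\lesssim e^{(|z|+O(1))^2/8}\,G .
\]
Convexity and nonnegativity give $\frac r2|\partial_{v_1}f(x'')|\leqslant\max_\pm f(x''(\one\pm rv_1/2))$ at any point $x''$. Therefore
\begin{equation}\label{grad}
|\partial_{v_1}f(xe^{rz})|\lesssim r^{-1}e^{(|z|+O(1))^2/8}\,G .
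\end{equation}
Now $u(x',R)-\ell(x')=\E f(x'Y_{r^2\Pi})$, and $x'Y_{r^2\Pi}=xe^{rz}$ with $z=\Pi W+O(1)$ and $W$ standard normal. Let $\partial_{v_1}$ act on $f$, and move the other $l-1$ derivatives onto the Gaussian density. They produce $r^{1-l}$ times a polynomial in $W$ with bounded coefficients. By \eqref{grad} the result is $O(r^{-l}G)$. Finally, the derivatives of $\ell$ are $O(\|x\|)$, and $\|x\|\leqslant r^{-l}g_r(x,R')$.
\end{proof}

Taking $\Pi=\Id$, and using the Lipschitz property when $l=1$, we get for unit vectors
\begin{equation}\label{crude}
|\partial_{v_1}\cdots\partial_{v_l}u(x,R)|\lesssim r^{1-l}\|x\|\qquad(R\succ r^2\Id,\ r\leqslant1,\ 1\leqslant l\leqslant4).
\end{equation}

A \textit{scale} is one of the numbers $1,\frac12,\frac14,\dots$. For a matrix $S\succeq0$ and a scale $r<1$, let $\Pi_r(S)$ be the spectral projection of $S$ for the interval $[0,4r^2]$. Put $\Pi_1(S)=\Id$.

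\begin{lemma}\label{mixed}
Let $S\succeq0$, $\alpha\geqslant0$ and $R=S+\alpha\Id$. Let $r_0$ be a scale with $R\succ r_0^2\Id$, and suppose that
\[
R\preceq R''\preceq R'\preceq R+r_0^2\Id,\qquad|\ln x'-\ln x|\leqslant r_0.
\]
Let $q_1,\dots,q_l$ be positive integers with sum $q\in\{3,4\}$. Suppose that $|v_i|\lesssim\rho^{q_i}$ for all $i$, and that $|\Pi_r(S)v_i|\lesssim\rho_r$ for all scales $r\geqslant r_0$ whenever $q_i=1$. Then, summing over scales,
\[
|\partial_{v_1}\cdots\partial_{v_l}u(x',R'')|\lesssim\sum_{r\geqslant r_0}\Big(\frac\rho r\Big)^{q-2}\Big(\frac{\rho_r^2}{r^2}+\rho^2\Big)g_r(x,R').
\]
\end{lemma}

\begin{proof}
For $l=1$ the left side is $O(\rho^q\|x\|)$, and the term $r=1$ suffices. Let $l\geqslant2$ and take an orthonormal eigenbasis of $S$. Label each basis vector by the largest scale $r\geqslant r_0$ whose square is less than its eigenvalue, or by $r_0$ if there is none. Expand all the $v_i$ in this basis.

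In one term of the expansion, let $r$ be the second smallest of the $l$ labels, counted with multiplicity. Apply Lemma \ref{deriv} with $\Pi$ the projection onto the basis vectors of label at least $r$. It bounds the term by $O(r^{-l}g_r(x,R'))$ times the absolute value of the product of the $l$ coefficients. The two basis vectors with the smallest labels lie in the range of $\Pi_r(S)$.

If $l=q$, the product is therefore $O(\rho_r^2\rho^{q-2})$. If $l=q-1$, at least one of these two vectors comes from an index with $q_i=1$, so the product is $O(\rho_r\rho^{q-1})$. If $l=q-2$, it is $O(\rho^q)$. Since $2\rho\rho_r/r\leqslant\rho_r^2/r^2+\rho^2$, each case gives the stated bound.
\end{proof}

\section{Inequalities for the Le Cam Distance}

Let $\varphi$ be $m$-admissible. For $\eta>0$ and a scale $s$, define
\begin{equation}\label{delta}
\delta_s(\eta)=\sup\{y\in(0,s):\ \eta\varphi(y)\leqslant y^ms^{1-m}\},\qquad\sup\emptyset=0,
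\end{equation}
and put
\begin{equation}\label{rate}
H(\eta)=\sum_{s}s^2\Big(\frac{\delta_s(\eta)}{s}\Big)^{m-2},\qquad V_m(\varphi)=\inf\{\eta>0:\ H(\eta)\leqslant\eta\}.
\end{equation}
The proofs will explain these formulas. When the remaining information is $s^2$, an observation of size $y$ costs $\varphi(y)$ and can create an error $y^ms^{1-m}$. In expectation, about $s^3/y^2$ such observations can be made effective.

The function $H$ is nonincreasing. Thus $H(\eta)\leqslant\eta$ for $\eta>V_m(\varphi)$, and $H(\eta)>\eta$ for $\eta<V_m(\varphi)$. If $y$ satisfies the condition in \eqref{delta} at scale $s$, then $ys'/s$ satisfies it at any scale $s'<s$. So $\delta_{s'}/s'\geqslant\delta_s/s$, and for every scale $s_0$,
\begin{equation}\label{small}
\sum_{s\leqslant s_0}s^2(\delta_s/s)^{m-2}\geqslant s_0^2H(\eta).
\end{equation}

\begin{theorem}\label{upper}
Let $m\in\{3,4\}$ and let $\varphi$ be $m$-admissible. Let $\cE$ be a sequential experiment, skew-free if $m=4$, such that
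\[
D_\varphi(\cE)\leqslant1\qquad\text{and}\qquad\bar{\mathbb P}(|A_N-\Sigma|>\kappa)\leqslant\kappa .
\]
Then
\[
\Lambda(\cE,\cG_\Sigma)\lesssim V_m(\varphi)+\kappa .
\]
The constant depends only on $k,a,b$, and not on $\varphi$, $N$ or the alphabets.
\end{theorem}

\begin{proof}
Fix $\psi\in\cU$ and $\eta>V_m(\varphi)$. Put $x_0=\one$ and $x_j=x_{j-1}(\one+\xi_j)$. This is the vector of likelihoods relative to the reference law. Hence $\psi(\cE)=\E\psi(x_N)$, and $\E(\|x_j\|X)=k\bar\E X$ whenever $X$ depends only on $\omega_1,\dots,\omega_j$. By Lemma \ref{lecam} it is enough to show that
\begin{equation}\label{goal}
|\E\psi(x_N)-u(\one,\Sigma)|\lesssim\eta+\kappa .
\end{equation}
The argument has six parts.

\step{(i) For the choice of scales:}
Let $c_0\geqslant4k^3$ be a constant, to be fixed in part (v). We may assume $c_0(\eta+\kappa)\leqslant1$, since otherwise \eqref{goal} is trivial. Let $\varepsilon$ be the smallest scale with $\varepsilon^2\geqslant c_0(\eta+\kappa)$. In this proof $r$ and $s$ range over the scales in $[\varepsilon,1]$. Put $d_r=k^{3/2}\delta_r(\eta)$ and $\pi_r=(d_r/r)^{m-2}$. From $H(\eta)\leqslant\eta$ we get
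\begin{equation}\label{pi}
\sum_r\pi_rr^2\leqslant k^3\eta,\qquad\sum_r\pi_r\leqslant\frac{k^3}{c_0},\qquad d_r\leqslant\frac r2 .
\end{equation}
Observations larger than $d_r$ will be charged to the function
\[
\chi_r(\rho)=\rho^{m-1}r^{2-m}\min(1,\rho/r)\,1_{\{\rho>d_r\}} .
\]
We claim that
\begin{equation}\label{tail}
\E\sum_j\|x_{j-1}\|\sum_r\chi_r(|\xi_j|)\lesssim\eta .
\end{equation}
Put $y=k^{-3/2}|\xi_j|<1$, and suppose $y>\delta_r$. If $y\leqslant r/2$, then $\eta\varphi(y)>y^mr^{1-m}$ by \eqref{delta}. If $y>r/2$, then \eqref{delta} at the point $r/2>\delta_r$ and admissibility give $\eta\varphi(y)\geqslant\frac12y^{m-1}r^{2-m}$. In both cases $\chi_r(|\xi_j|)\lesssim\eta\varphi(y)$. Without its indicator, $\chi_r$ decreases by a factor of at least two when $r$ doubles. So $\sum_r\chi_r(|\xi_j|)\lesssim\eta\varphi(y)$ as well.

Let $p$ and $q$ be the largest and smallest of the numbers $P_{\theta,j}(\omega_j)$. Then $M_j(\omega_j)\leqslant p+q\leqslant kM_j(\omega_j)$ and $(p-q)/(p+q)\geqslant y$. Thus $\E_{j-1}\varphi(y)\leqslant2\sum_{\theta<\theta'}D_\varphi(P_{\theta,j}\|P_{\theta',j})$, and \eqref{tail} follows.

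\step{(ii) For the stopping rule:}
Let $\Omega_0$ be the event $|A_N-\Sigma|>\kappa$. From the first index $j$ at which $A_j\preceq\Sigma+\varepsilon^2\Id$ fails, replace $\xi_j,\xi_{j+1},\dots$ by zero. This index is known before $\omega_j$ is observed, and it can exist only on $\Omega_0$. Both before and after the change we therefore have
\begin{equation}\label{bad}
\E(\|x_N\|1_{\Omega_0})=k\bar{\mathbb P}(\Omega_0)\leqslant k\kappa .
\end{equation}
So $\E\psi(x_N)$ changes by $O(\kappa)$. The conditional moment assumptions and \eqref{tail} are preserved. From now on $\xi_j,x_j,C_j,A_j$ refer to the stopped process. Put
\[
S_j=\Sigma-A_j+3\varepsilon^2\Id .
\]
Then $S_j\succeq2\varepsilon^2\Id$ always, and $S_N\preceq4\varepsilon^2\Id$ outside $\Omega_0$.

\step{(iii) For one observation:}
For $\alpha\geqslant0$ define the error and the weights
\begin{align*}
e_j(\alpha)&=\E_{j-1}u(x_j,S_j+\alpha\Id)-u(x_{j-1},S_{j-1}+\alpha\Id),\\
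\lambda_{j,r}&=\tr C_j+r^{-2}\tr(\Pi_r(S_j)C_j)\,1_{\{\tr C_j\leqslant r^2\}} .
\end{align*}
Both are determined by $\omega_1,\dots,\omega_{j-1}$. We show that, for any scale $r_0\geqslant\varepsilon$ with $r_0^2\leqslant\alpha+\varepsilon^2$,
\begin{equation}\label{one}
|e_j(\alpha)|\lesssim\sum_{r\geqslant r_0}\Big[\pi_r\lambda_{j,r}\,g_r(x_{j-1},S_{j-1}+\alpha\Id)+\|x_{j-1}\|\,\E_{j-1}\chi_r(|\xi_j|)\Big].
\end{equation}
Write $x=x_{j-1}$, $\xi=\xi_j$, $C=C_j$, $\Pi_r=\Pi_r(S_j)$, $R=S_j+\alpha\Id$ and $g_r=g_r(x,R+C)$. Note that $R\succ r_0^2\Id$.

Suppose first that $\tr C>r_0^2$. Both $\E_{j-1}u(x(\one+\xi),R)$ and $u(x,R+C)$ are within $O(\|x\|\tr C/r_0)$ of $u(x,R)$. For the second, use \eqref{crude} and Lemma \ref{basic}(ii). For the first, subtract the linear term, which has mean zero, and use \eqref{crude} when $|\xi|\leqslant1/2$ and the Lipschitz property otherwise. At least three quarters of $\tr C=\E_{j-1}|\xi|^2$ comes from the event $|\xi|>r_0/2$. On that event $|\xi|^2/r_0\lesssim\chi_{r_0}(|\xi|)$. This proves \eqref{one} in this case.

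Now let $\tr C\leqslant r_0^2$. Expand $\tau\mapsto u(x(\one+\tau\xi),R)$ at $0$ to degree $m-1$, and call the remainder at $\tau=1$ the \textit{first remainder}. Expand $\tau\mapsto u(x,R+\tau C)$ to degree one, and call its remainder the \textit{second remainder}. The two Taylor polynomials at $\tau=1$ have the same conditional mean. This follows from $\E_{j-1}\xi=0$, Lemma \ref{basic}(ii) and, when $m=4$, the skew-free assumption. It remains to bound the remainders.

If $|\xi|>r_0/2$, the Lipschitz property and \eqref{crude} bound the first remainder, term by term, by
\[
O(\|x\|\,|\xi|^{m-1}r_0^{2-m})=O(\|x\|\chi_{r_0}(|\xi|)).
\]
If $|\xi|\leqslant r_0/2$, use Lagrange's form of the remainder and the chain rule along the curve $\tau\mapsto\ln x+\ln(\one+\tau\xi)$. This curve stays within $r_0$ of $\ln x$. Its $i$-th derivative is $O(|\xi|^i)$, and its first derivative is $\xi+O(|\xi|^2)$. Lemma \ref{mixed} applies with $q=m$, $\rho=|\xi|$ and $\rho_r=|\Pi_r\xi|+r|\xi|$. It bounds the first remainder by a constant times
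\[
\sum_{r\geqslant r_0}\Big(\frac{|\xi|}r\Big)^{m-2}\Big(\frac{|\Pi_r\xi|^2}{r^2}+|\xi|^2\Big)g_r .
\]
On the event $|\xi|\leqslant d_r$, the $r$-th term contributes at most $\pi_r\lambda_{j,r}g_r$ to the conditional mean. Otherwise it is $O(\|x\|\chi_r(|\xi|))$, because $g_r\lesssim r\|x\|$.

For the second remainder write $C=\sum_{i\leqslant k}v_iv_i^\top$. The second derivative in $\tau$ is $\frac14\big(\sum_i(\partial_{v_i}^2-\partial_{v_i^2})\big)^2u$. Apply Lemma \ref{mixed} with $q=4$, $\rho^2=\tr C$ and $\rho_r^2=\tr(\Pi_rC)$. Since $\rho\leqslant r_0$, the remainder is at most a constant times
\[
\sum_{r\geqslant r_0}(\rho/r)^{m-2}\lambda_{j,r}\,g_r .
\]
If $\rho^2\leqslant2d_r^2$, the $r$-th term is at most $2\pi_r\lambda_{j,r}g_r$. If $\rho^2>2d_r^2$, we bound it by $O(\rho^mr^{1-m}\|x\|)$. In that case at least half of $\E_{j-1}|\xi|^2$ comes from the event $|\xi|>\rho/\sqrt2$, on which $\chi_r(|\xi|)\gtrsim|\xi|^2\rho^{m-2}r^{1-m}$. Hence $\rho^mr^{1-m}\lesssim\E_{j-1}\chi_r(|\xi|)$. This completes the proof of \eqref{one}.

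\step{(iv) For the sum of the weights:}
On every path and at every scale,
\begin{equation}\label{weights}
\sum_j\lambda_{j,r}\lesssim1 .
\end{equation}
Indeed $\sum_j\tr C_j\leqslant k(b+1)$, which settles $r=1$. Let $r<1$, and put $B_\tau=S_j+r^2\Id+\tau C_j$ for $0\leqslant\tau\leqslant1$. If $\tr C_j\leqslant r^2$, the identity $B_0^{-1}=(\Id+\tau B_0^{-1}C_j)B_\tau^{-1}$ gives, for every vector $v$,
\[
|\Pi_r(S_j)v|\leqslant5r^2|B_0^{-1}v|\leqslant10r^2|B_\tau^{-1}v| .
\]
Consequently, for every $j$,
\[
\lambda_{j,r}-\tr C_j\leqslant100r^2\int_0^1\tr(B_\tau^{-2}C_j)\,d\tau
=100r^2\big[\tr(S_j+r^2\Id)^{-1}-\tr(S_{j-1}+r^2\Id)^{-1}\big].
\]
The right side telescopes, and its sum is at most $100k$.

\step{(v) For the sum of the errors:}
Define the nonnegative functions and the finite number
\begin{align*}
w_s(x,S)&=s^2\|x\|+\int_0^\infty e^{-\sigma}\big[u(x,S+\sigma s^2\Id)-u(x,S)\big]d\sigma,\\
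\mathcal Z&=\sum_r\pi_r\,\E\sum_j\lambda_{j,r}\,w_r(x_{j-1},S_{j-1}).
\end{align*}
If $\alpha\leqslant12\varepsilon^2$, monotonicity of $u$ gives $g_r(x,S+\alpha\Id)\leqslant e^{18}w_r(x,S)$. So \eqref{one} with $r_0=\varepsilon$, together with \eqref{tail}, yields
\begin{equation}\label{err1}
\E\sum_j|e_j(\alpha)|\lesssim\mathcal Z+\eta\qquad(0\leqslant\alpha\leqslant12\varepsilon^2).
\end{equation}
For $\alpha=\sigma s^2$, let $r_0$ be the largest scale in $[\varepsilon,s]$ with $r_0^2\leqslant\alpha+\varepsilon^2$. Either $r_0=s$ or $\alpha<4r_0^2$. For all $r\geqslant r_0$ we thus have
\[
g_r(x,S+\alpha\Id)\leqslant u(x,S+(\sigma+10)r^2\Id)-u(x,S)+r^2\|x\| .
\]
The integral of the right side against $e^{-\sigma}d\sigma$ is at most $e^{10}w_r(x,S)$. Therefore
\begin{equation}\label{err2}
\int_0^\infty e^{-\sigma}\,\E\sum_j|e_j(\sigma s^2)|\,d\sigma\lesssim\mathcal Z+\eta .
\end{equation}

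Fix $s$ and put $X_j=w_s(x_j,S_j)$. Since $\|x_j\|$ is a martingale, \eqref{err1} and \eqref{err2} give
\[
\E\sum_j|\E_{j-1}X_j-X_{j-1}|\lesssim\mathcal Z+\eta .
\]
Also $X_0\lesssim s^2$, by Lemma \ref{basic}(iv). Let $\beta_0$ be the constant in \eqref{weights}, and put $\beta_j=\beta_{j-1}-\lambda_{j,s}$. Then $\beta_j\in[0,\beta_0]$ is determined by $\omega_1,\dots,\omega_{j-1}$, and
\[
\lambda_{j,s}X_{j-1}=\beta_{j-1}X_{j-1}-\beta_jX_j+\beta_j(X_j-X_{j-1}).
\]
Sum over $j$, take expectations and use $\beta_NX_N\geqslant0$. This gives $\E\sum_j\lambda_{j,s}X_{j-1}\lesssim s^2+\mathcal Z+\eta$. Multiplying by $\pi_s$ and summing, we obtain from \eqref{pi}
\[
\mathcal Z\lesssim\eta+c_0^{-1}(\mathcal Z+\eta).
\]
None of the implied constants so far depends on $c_0$. We fix $c_0$ large enough to conclude that $\mathcal Z\lesssim\eta$.

\step{(vi) For the removal of the smoothing:}
By \eqref{err1}, telescoping and Lemma \ref{basic}(iv),
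\begin{equation}\label{smooth}
|\E\,u(x_N,S_N+\alpha\Id)-u(\one,\Sigma)|\lesssim\eta+\varepsilon^2\qquad(0\leqslant\alpha\leqslant12\varepsilon^2).
\end{equation}
Outside $\Omega_0$, Lemma \ref{basic}(i) and (iii), with $R=0$ and $Q=S_N$, give
\[
2u(x_N,S_N)-u(x_N,S_N+12\varepsilon^2\Id)-O(\varepsilon^2\|x_N\|)\leqslant\psi(x_N)\leqslant u(x_N,S_N).
\]
On $\Omega_0$ each of these terms is $O(\|x_N\|)$. Take expectations and use \eqref{bad}, \eqref{smooth} and $\varepsilon^2\leqslant4c_0(\eta+\kappa)$. This proves \eqref{goal}.
\end{proof}

\section{Sharpness of the Inequalities}

Let $\cW_m(\varphi)$ be the supremum of $\Lambda(\cE,\cG_\Sigma)$ over all $\Sigma$ as in Section 1.1 and all sequential experiments such that $A_N=\Sigma$ on every path and $D_\varphi(\cE)\leqslant1$. When $m=4$, only skew-free experiments are allowed.

\begin{theorem}\label{sharp}
Let $k\geqslant2$, $0<a<b$ and $m\in\{3,4\}$. For every $m$-admissible profile $\varphi$,
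\[
\cW_m(\varphi)\asymp V_m(\varphi),
\]
with constants depending only on $k,a,b$.
\end{theorem}

\begin{proof}
Theorem \ref{upper} gives one inequality. For the other, fix $0<\eta<V_m(\varphi)$ and $w>\cW_m(\varphi)$. We must show that $w\gtrsim\eta$. Write $\delta_s=\delta_s(\eta)$.

\step{(i) For the construction:}
Any finitely supported, centred law $M$ of a vector $\xi\in\one^\perp$ with coordinates greater than $-1$ defines an observation, through $P_\theta(\xi)=(1+\xi_\theta)M(\xi)$. So we describe only the conditional laws of the $\xi_j$. Paths are padded to equal length with $\xi_j=0$.

Let $\Sigma$ be $b$ times the projection onto $\one^\perp$, and let $v=(\frac12,-\frac12,0,\dots,0)$. Then $\Sigma=2b\,vv^\top+\Sigma'$ with $\Sigma'\succeq0$ and $\Sigma'v=0$. A \textit{fine step} along a vector $e$ is $\xi=\pm\gamma'e$ with equal probabilities, where $\gamma'\leqslant\gamma$. We shall let $\gamma\to0$ with everything else fixed, and $o(1)$ refers to this limit.

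The first stage accumulates $\Sigma'$ by fine steps along its unit eigenvectors. It multiplies the first two likelihoods by a common factor of mean one, and it is independent of what follows. It can therefore be ignored when we evaluate homogeneous functions of these two likelihoods.

The second stage uses steps $\xi=\zeta v$, where the conditional variances of the scalars $\zeta$ add up to $2b$. Let $\tau$ be the variance still to be used. Let $x=(x^{(1)},x^{(2)},1,\dots,1)$ be the current likelihood vector of this stage, and put $z=\ln(x^{(1)}/x^{(2)})$.

A \textit{coarse step at scale $s$} has $\zeta=\beta_s\zeta_0$, where $\beta_s=c_1\delta_s$. For $m=4$, $\zeta_0$ is a fair sign. For $m=3$, it equals $-2$ with probability $1/5$ and $1/2$ otherwise, so that its first three moments are $0$, $1$ and $-3/2$. We use the finite set of scales
\[
\mathcal S=\{s:\ c_2w\leqslant s^2\leqslant s_0^2,\ \delta_s>0\}.
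\]
The small scale $s_0$, the small constant $c_1$ and the large constant $c_2$ depend only on $k,a,b$. We require $s_0^2\leqslant2(b-a)$ and $c_1^2\leqslant1/800$.

The rule is as follows. Take fine steps, arranged so that $\tau$ hits $s^2$ for each $s\in\mathcal S$ and finally hits $0$. If $z/s\in[0.3,0.5]$ when $\tau=s^2$, switch to coarse steps at scale $s$. Return to fine steps as soon as $z/s$ leaves $[0.2,0.6]$, or after
\[
n_s=\lfloor s^2/(800\beta_s^2)\rfloor\geqslant1
\]
coarse steps. The resulting experiment $\cE$ has $A_N=\Sigma$, and it is skew-free if $m=4$.

Let $\bar n_s$ be the expected number of coarse steps at scale $s$ under the reference law, and put
\[
X=\sum_{s\in\mathcal S}\bar n_s\,\beta_s^m\,s^{1-m}.
\]
On every path $|\zeta|\leqslant1$ and $\sum\zeta^2\leqslant8b$, so $x^{(1)}x^{(2)}=\prod(1-\zeta^2/4)\asymp1$. Thus all coordinates of $x$ are comparable to one when $|z|\leqslant1$. In particular, the expected number of coarse steps at scale $s$ is comparable to $\bar n_s$ under each hypothesis.

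\step{(ii) For the total divergence:}
By \eqref{delta} there is $y\in(\delta_s/2,\delta_s]$ with $\eta\varphi(y)\leqslant y^ms^{1-m}$. In a coarse step every ratio $|p-q|/(p+q)$ is at most $2\beta_s\leqslant y$. So the step costs $O(\beta_s^ms^{1-m}/\eta)$. The fine steps cost $o(1)$ in total, because $\varphi(y)=o(y^2)$. Hence
\begin{equation}\label{cost}
D_\varphi(\cE)\lesssim X/\eta+o(1).
\end{equation}

\step{(iii) For the error:}
Take $\psi(x)=|x^{(1)}-x^{(2)}|$, and write $u(x,\tau)$ for $u(x,\tau vv^\top)$. With $\Phi$ the normal distribution function,
\[
u(x,\tau)=x^{(1)}\Big[2\Phi\Big(\frac z{\sqrt\tau}+\frac{\sqrt\tau}2\Big)-1\Big]-x^{(2)}\Big[2\Phi\Big(\frac z{\sqrt\tau}-\frac{\sqrt\tau}2\Big)-1\Big].
\]
The difference $\psi(\cE)-\psi(\cG_\Sigma)$ is the expected sum of the conditional mean increments of $u(x,\tau)$ in the second stage.

The function $u(x,\tau)$ also equals $u(x,\frac\tau2\Id)$, so \eqref{crude} applies to it. By Taylor's formula, a fine step of size $\gamma'$ that starts with $\tau>2\gamma$ contributes $O(\|x\|\gamma'^4\gamma^{-3/2})$. Together these steps contribute $O(\sqrt\gamma)$. The steps that start with $\tau\leqslant2\gamma$ also contribute $O(\sqrt\gamma)$, by telescoping and the Lipschitz property.

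For coarse steps consider the rescaled function
\[
U(s;z,\zeta,\tau)=s^{-1}u\Big(\big(e^{sz/2}(1+s\zeta/2),\ e^{-sz/2}(1-s\zeta/2)\big),\ s^2\tau\Big).
\]
By the explicit formula, $U$ extends smoothly to $s=0$ for $\tau>0$. There it equals $U_0(z+\zeta,\tau)$, where $U_0(z,\tau)=\E|z+\sqrt\tau\,W|$ and $W$ is standard normal. Also $U_\tau=\frac12U_{\zeta\zeta}$ at $\zeta=0$, by Lemma \ref{basic}(ii). Taylor's formula gives, uniformly on the rectangle $0.2\leqslant z\leqslant0.6$, $\frac12\leqslant\tau\leqslant1$,
\[
\E\,U(s;z,\beta\zeta_0,\tau-\beta^2)-U(s;z,0,\tau)=
\begin{cases}
\beta^3\big(-\frac14U_0'''+O(s+\beta)\big),&m=3,\\[3pt]
\beta^4\big(-\frac1{12}U_0''''+O(s+\beta)\big),&m=4.
\end{cases}
\]
Here primes are derivatives in $z$. For $m=4$ the coefficient comes from $\frac1{24}U_{\zeta\zeta\zeta\zeta}-\frac12U_{\zeta\zeta\tau}+\frac12U_{\tau\tau}$. Since $U_0''=\sqrt{2/(\pi\tau)}\,e^{-z^2/(2\tau)}$, both $U_0'''$ and $U_0''''$ are negative on the rectangle.

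Now take $\beta=\beta_s/s\leqslant c_1$. If $s_0$ and $c_1$ are small enough, homogeneity shows that every coarse step contributes at least a constant times $\sqrt{x^{(1)}x^{(2)}}\,s\beta^m\asymp\beta_s^ms^{1-m}$. Therefore
\begin{equation}\label{gain}
\psi(\cE)-\psi(\cG_\Sigma)\gtrsim X-o(1).
\end{equation}

\step{(iv) For the case $D_\varphi(\cE)>1$:}
Begin with a coin toss whose law does not depend on $\theta$. With probability $1/(2D_\varphi(\cE))$ run $\cE$, and otherwise use fine steps only. For small $\gamma$ the new experiment has total divergence at most one. By \eqref{cost} and \eqref{gain}, its $\psi$-value exceeds $\psi(\cG_\Sigma)$ by at least a constant times $\eta-o(1)$. Lemma \ref{lecam} gives $w\gtrsim\eta-o(1)$.

\step{(v) For the case $D_\varphi(\cE)\leqslant1$:}
Now \eqref{gain} gives $X\lesssim w+o(1)$. Fix $s\in\mathcal S$ and stop $\cE$ when $\tau=s^2$. The stopped experiment has information $\Sigma-s^2vv^\top$, whose eigenvalues on $\one^\perp$ are still in $[a,b]$. It is therefore within distance $w$ of the corresponding Gaussian experiment.

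Write $[e^{0.3s},e^{0.5s}]=[q-d,q+d]$, so that $d\asymp s$, and consider
\[
(x^{(1)}-(q-d)x^{(2)})_+-2(x^{(1)}-qx^{(2)})_++(x^{(1)}-(q+d)x^{(2)})_+ .
\]
This is a combination of three members of $\cU$ with bounded coefficients. It lies between $0$ and $d\,x^{(2)}$, and it vanishes unless $z/s\in[0.3,0.5]$. Its value in the Gaussian experiment is at least a constant times $s^2$. Since $s^2\geqslant c_2w$, Lemma \ref{lecam} shows that the same holds in the stopped experiment, if $c_2$ is large. Thus coarse steps at scale $s$ begin with probability $\gtrsim s$.

A coarse step changes $z$ by $\zeta$, up to an error of at most $|\zeta|^3$. Over $n_s$ steps these errors total at most $s/100$. By Kolmogorov's inequality, with probability at least $1/2$ the first $n_s$ partial sums of the $\zeta$'s stay within $s/20$ of zero. In that event all $n_s$ steps are taken. Hence $\bar n_s\gtrsim s^3/\beta_s^2$, and
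\[
\sum_{s\in\mathcal S}s^2(\delta_s/s)^{m-2}\lesssim X\lesssim w+o(1).
\]
The scales with $s^2<c_2w$ would add only $O(w)$ to this sum. By \eqref{small}, $\eta<H(\eta)\lesssim w+o(1)$.

For each small $\gamma$, one of the cases (iv) and (v) applies. Letting $\gamma\to0$ gives $w\gtrsim\eta$.
\end{proof}

\subsection{Rates for the Exponential Divergence and Its Terms}

It remains to evaluate \eqref{rate}. The constraint $D_\varphi(\cE)\leqslant L$ corresponds to the profile $\varphi/L$.

\begin{theorem}\label{rates}
(a) Let $\varphi$ be $m$-admissible and of order $\nu$. As $L\to0$, with constants that also depend on $\varphi$,
\[
\cW_m(\varphi/L)\asymp
\begin{cases}
L^{2/(\nu+1)},&m=4,\ \text{or }m=3\text{ and }\nu<5,\\
L^{1/3}\ln^{2/3}(1/L),&m=3\text{ and }\nu=5,\\
L^{1/(\nu-2)},&m=3\text{ and }\nu>5.
\end{cases}
\]

(b) For the profile of $E_\lambda-K_0$, as $\lambda\to\infty$,
\[
\cW_3\asymp\lambda^{-1/2},\qquad\cW_4\asymp\lambda^{-1}\ln^2\lambda .
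\]

(c) Under the constraint $|\ln(P_{\theta,j}/P_{\theta',j})|\leqslant\delta$, as $\delta\to0$,
\[
\cW_3\asymp\delta,\qquad\cW_4\asymp\delta^2\ln(1/\delta).
\]
\end{theorem}

\begin{proof}
Since $H$ is nonincreasing, $V_m$ lies between $\eta$ and $H(\eta)$ for every $\eta$. By Theorem \ref{sharp}, it suffices to check that $H(\eta)\asymp\eta$ at the claimed rate.

\step{(i) For part (a):}
We have $\varphi\gtrsim y^\nu$ on $(0,1)$ and $\varphi\lesssim y^\nu$ near $0$. In view of \eqref{small}, we may compute with $y^\nu/L$. Put $s_*=(L/\eta)^{1/(\nu-1)}$. Then $\delta_s=s$ for $s<s_*$. For $s>s_*$ we have $\delta_s=0$ if $\nu\leqslant m$, and $\delta_s/s=(s_*/s)^{(\nu-1)/(\nu-m)}$ otherwise. Summing over scales gives, for small $s_*$ and in the three cases respectively,
\[
H(\eta)\asymp s_*^2,\qquad H(\eta)\asymp s_*^2\ln(1/s_*),\qquad H(\eta)\asymp(L/\eta)^{1/(\nu-3)} .
\]
Each of these is comparable to $\eta$ at the stated rate.

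\step{(ii) For part (b):}
The profile is at least $4y^2(e^{4\lambda y^2}-1)$, and for $y\leqslant1/2$ it is at most $5y^2(e^{6\lambda y^2}-1)$. The numerical constants do not affect what follows, so we compute with $y^2(e^{\lambda y^2}-1)$. Put $\sigma=\lambda y^2$.

For $m=3$ and $\eta=\lambda^{-1/2}$, the condition in \eqref{delta} reads $(e^\sigma-1)/\sqrt\sigma\leqslant s^{-2}$. Thus $\delta_{1/2}\gtrsim\lambda^{-1/2}$ and $\delta_s^2\lesssim\lambda^{-1}\ln(2/s)$. It follows that $H(\eta)=\sum_ss\delta_s\asymp\eta$.

For $m=4$ and $\eta=\lambda^{-1}\ln^2\lambda$, the condition reads $(e^\sigma-1)/\sigma\leqslant s^{-3}\ln^{-2}\lambda$. Thus $\delta_s^2\lesssim\min(s^2,\lambda^{-1}\ln(2/s))$ at all scales. Also $\delta_s^2\gtrsim\lambda^{-1}\ln\lambda$ for $\lambda^{-1/3}\leqslant s\leqslant\lambda^{-1/4}$, and the number of these scales is comparable to $\ln\lambda$. It follows that $H(\eta)=\sum_s\delta_s^2\asymp\eta$.

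\step{(iii) For part (c):}
The constraint corresponds to the admissible profile that equals $0$ for $y\leqslant\tanh(\delta/2)$ and $\infty$ beyond. Then $\delta_s=\min(s,\tanh(\delta/2))$ for every $\eta$. Hence $\sum_ss\delta_s\asymp\delta$ and $\sum_s\delta_s^2\asymp\delta^2\ln(1/\delta)$.
\end{proof}

\begin{remark}
Binary symmetric observations are the randomized response mechanisms of differential privacy. Suppose that their parameters are chosen adaptively, are at most $\delta$, and have squares that add up to within $\kappa$ of a fixed $\mu^2>0$. Theorem \ref{upper} shows that the experiment is within $O(\delta^2\ln(1/\delta)+\kappa)$ of the pair $N(0,1)$, $N(\mu,1)$, with a constant depending on $\mu$. For $k=2$, $m=4$ and the profile of part (c), the construction in Theorem \ref{sharp} uses only such observations. So the worst case over adaptive choices, with $\mu$ in a fixed interval, exceeds the rate $\delta^2$ of \cite{drs} by a factor of order exactly $\ln(1/\delta)$.
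\end{remark}

\begin{remark}
The constants cannot be made independent of the lower spectral bound $a$. A single binary symmetric observation with parameter $\delta$ has $L^1$ distance $(1+o(1))\delta$ between its two laws. For the Gaussian pair with the same information this distance is $(\sqrt{2/\pi}+o(1))\delta$. The Le Cam distance between the two experiments is therefore of order $\delta$, although the observation is skew-free.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bol} E. Bolthausen, Exact convergence rates in some martingale central limit theorems, \textit{Ann. Probab.} \textbf{10} (1982), 672--688.

\bibitem{drs} J. Dong, A. Roth and W. J. Su, Gaussian differential privacy, \textit{J. Roy. Statist. Soc. Ser. B} \textbf{84} (2022), 3--37.

\bibitem{ekj} N. El Karoui and Y. Jiao, Stein's method and zero bias transformation for CDO tranche pricing, \textit{Finance Stoch.} \textbf{13} (2009), 151--180.

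\bibitem{fks} X. Fang, Y. Koike and Z.-Y. Su, Martingale central limit theorems in $p$-Wasserstein distance, arXiv:2609.11557 (2026).

\bibitem{gss} A. Guntuboyina, S. Saha and G. Schiebinger, Sharp inequalities for $f$-divergences, \textit{IEEE Trans. Inform. Theory} \textbf{60} (2014), 104--121.

\bibitem{hae} E. Haeusler, On the rate of convergence in the central limit theorem for martingales with discrete and continuous time, \textit{Ann. Probab.} \textbf{16} (1988), 275--299.

\bibitem{hav} P. Harremo\"es and I. Vajda, On pairs of $f$-divergences and their joint range, \textit{IEEE Trans. Inform. Theory} \textbf{57} (2011), 3230--3235.

\bibitem{heb} C. C. Heyde and B. M. Brown, On the departure from normality of a certain class of martingales, \textit{Ann. Math. Statist.} \textbf{41} (1970), 2161--2165.

\bibitem{jsh} J. Jacod and A. N. Shiryaev, \textit{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

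\bibitem{jas} K. C. Jain and A. Srivastava, On symmetric information divergence measures of Csisz\'ar's $f$-divergence class, \textit{J. Appl. Math. Stat. Inform.} \textbf{3} (2007), 85--102.

\bibitem{lec} L. Le Cam, Sufficiency and approximate sufficiency, \textit{Ann. Math. Statist.} \textbf{35} (1964), 1419--1455.

\bibitem{ley} L. Le Cam and G. L. Yang, \textit{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed., Springer, 2000.

\bibitem{mou} J.-C. Mourrat, On the rate of convergence in the martingale central limit theorem, \textit{Bernoulli} \textbf{19} (2013), 633--645.

\bibitem{tan} I. J. Taneja, Sequences of inequalities among new divergence measures, arXiv preprint, October 2010.

\bibitem{tor} E. N. Torgersen, Comparison of experiments when the parameter space is finite, \textit{Z. Wahrsch. Verw. Gebiete} \textbf{16} (1970), 219--249.

\bibitem{tkr} L. Tran, A. Koskela, O. R\"ais\"a and A. Honkela, $f$-differential privacy filters: validity and approximate solutions, arXiv:2602.06756 (2026).

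\bibitem{cvx} \textit{Berry--Esseen bounds for multivariate martingale difference sequences in the convex distance}, arXiv:2612.21113 (2026).

\end{thebibliography}
\end{document}
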